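# Multi-armed bandits when the implicit metric is revealed

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-based classification of the arms of a bandit problem defines an *implicit metric*: the distance between two arms is the range of expected payoffs in the smallest subtree containing both. Algorithms that see only the tree are usually compared with the regret bound $T^{(d+1)/(d+2)}$ for Lipschitz bandits, where $d$ is the zooming dimension. We ask what an algorithm can achieve if it is actually given the implicit metric. The answer depends on the degree of the tree. On binary trees of polylogarithmic height we obtain regret $\tilde O(T^{(2d+2)/(3d+4)})$, which is polynomially below the Lipschitz bound for every $d>0$. The worst-case regret on such trees is $\tilde\Theta(T^{2/3})$, with no assumption on dimension. If nodes may have three children, the Lipschitz bound is optimal up to logarithms, even for algorithms that know the metric exactly.

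## 1 Introduction

A multi-armed bandit (MAB) algorithm repeatedly picks one of several alternatives, called *arms*, and collects a random payoff. Its *regret* is the expected amount by which it falls behind the best arm. When there are too many arms to try, low regret requires some information on how the arms are related.

In the *Lipschitz MAB problem* [10, 11, 2] this information is a metric that bounds the differences between expected payoffs. The zooming algorithm [11] has regret $\tilde O(T^{(d+1)/(d+2)})$ over $T$ rounds, where the *zooming dimension* $d$ measures the size of the near-optimal region. We call this the *zooming rate*.

In the *Taxonomy MAB problem* of Slivkins [16], the algorithm receives only a tree whose leaves are the arms. The *width* of a subtree is the difference between the largest and smallest expected payoffs in it. The widths define the *implicit metric*, which the algorithm does not see. Slivkins asked whether one can do as well as if this metric were known. He took the zooming rate as the formal target, and gave an algorithm for instances whose widths can be estimated by random sampling. Bull [4] extended the algorithm, repaired a gap in its analysis, and proved a nearly matching lower bound. Without an assumption of this kind, unknown smoothness has a polynomial cost [13, 8].

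We study the other side of the comparison: **how well can an algorithm do if it really is given the implicit metric?** This differs from Lipschitz MAB. A Lipschitz metric only bounds the variation of payoffs in a subtree, whereas a width is attained by some pair of arms.

On binary trees this difference changes the exponent. From the widths alone one can compute a distribution over the arms of any subtree whose expected payoff lies exactly halfway between the subtree's best and worst payoffs. Adding half the width gives an unbiased estimate of the *maximum* of the subtree from a single play. We combine this estimate with zooming to beat the zooming rate in every positive dimension.

With three children per node, a subtree of logarithmic height can conceal the position of its payoff range. Attaching such subtrees to a hard instance makes its widths uninformative, and the zooming rate is again optimal.

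Other kinds of exact side information are known to reduce regret with finitely many arms [3, 12]. General structured bandits admit an asymptotic theory for a fixed instance [5], which does not address horizons shorter than the number of arms. Recently, Potfer and Perchet [15] improved on the zooming rate when the set of optimal arms is large; our improvement also holds with a unique optimal arm. Eldowa et al. [6] showed that upper bounds on subtree widths do not in general help against an adversary under bandit feedback. We know of no earlier study of exactly known widths.

### 1.1 Preliminaries

The arms form a finite set $X$, the leaves of a rooted tree $\mathcal T$ called the *taxonomy*. Each internal node has at least two children. The taxonomy is *binary* if each has exactly two, and *ternary* if each has at most three. Playing arm $x$ yields an independent payoff in $[0,1]$ with unknown mean $\mu(x)$. Write $\mu^*=\max_x\mu(x)$ and $\Delta(x)=\mu^*-\mu(x)$. The horizon $T\ge3$ is known, and the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(x_t)$. A tilde on $O,\Omega,\Theta$ hides powers of $\log T$.

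Let $\mathcal T(v)$ be the subtree rooted at $v$. Let $\mu^+(v)$ and $\mu^-(v)$ be the largest and smallest means in it, and let $\mathtt W(v)=\mu^+(v)-\mu^-(v)$ be its width. The implicit distance between two arms is the width of their least common ancestor. We say that the metric is *revealed* if the algorithm is given $\mathcal T$ and all widths, and *hidden* if it is given only $\mathcal T$.

**Definition 1.1.** Let $N(w)$ be the least number of subtrees of width at most $w$ that cover $\{x:\Delta(x)\le8w\}$. An instance has *zooming dimension at most $d$ with multiplier $c$* if $N(w)\le c\,w^{-d}$ for all $w\in(0,1]$.

This is the definition in [16], with the multiplier rescaled and the optimal arms included in the set to be covered.

The *effective height* $H$ is the largest number of nodes of width greater than $1/T$ on a root-leaf path, or $1$ if there are none. It is at most the height of $\mathcal T$. It is also at most $k\lceil\log_2T\rceil$ if the implicit metric has doubling constant $k$, meaning that every subtree is covered by $k$ subtrees of at most half its width. Indeed, a minimal such cover lies fewer than $k$ levels down, so widths halve every $k$ levels.

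Finally we recall the sampling assumption of [16]. A *uniform descent* walks down the tree, choosing children uniformly at random. The *mean* of a node is the expected payoff of the arm reached by a uniform descent from it. An instance has *quality at least $q$* if every subtree $\mathcal T(v)$ containing an optimal arm has two nodes whose means differ by at least $\mathtt W(v)/2$, each reached by a uniform descent from $v$ with probability at least $q$.

## 2 Statement of results

Our algorithm, `MidrangeZoom`, takes only the taxonomy, the widths and $T$ as input.

**Theorem 2.1** (Main result). *On every binary taxonomy with revealed metric,* `MidrangeZoom` *has regret*
$$R(T)\le O(H)\,(\log T)^{1/3}\,T^{2/3}. \tag{1}$$
*Moreover, for all $c,d$ such that the zooming dimension is at most $d\ge 0$ with multiplier $c$,*
$$R(T)\le O(H)\,(cH)^{\frac1{3d+4}}\,(\log T)^{\frac{d+2}{3d+4}}\;T^{\frac{2d+2}{3d+4}}. \tag{2}$$
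*The constants are absolute.*

The improvement over the zooming rate needs both the revealed metric and the binary tree.

**Theorem 2.2.** *Fix $d>0$ and let $T$ be large. In each of the following settings, every algorithm has regret $\Omega_d(T^{(d+1)/(d+2)}/\log T)$ on some instance:*

- *(a) the taxonomy is binary and the metric is hidden;*
- *(b) the taxonomy is ternary and the metric is revealed.*

*The instances have height $O_d(\log T)$, a unique optimal arm, quality $\Omega_d(1)$, and zooming dimension at most $d$ with multiplier $4$.*

Part (a) is a version of the known lower bounds [10, 4], included so that the separation holds on one explicit family. The new part is (b).

Our last result shows that the exponent in (1) cannot be lowered, even without noise.

**Theorem 2.3.** *For every large $T$ there are a binary taxonomy of height $(\log T)^{O(1)}$ and a list of widths such that every algorithm has regret $\tilde\Omega(T^{2/3})$ on some instance with these widths and deterministic payoffs.*

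**Discussion.** On the instances of Theorem 2.2(a), revealing the metric reduces regret by a polynomial factor. For $d=1$ the exponent drops from $2/3$ to at most $4/7$. As $d$ grows, the hidden exponent tends to $1$ while the revealed exponent stays below $2/3$. So on binary taxonomies no algorithm can perform as if it knew the implicit metric, even at constant quality. Once three children are allowed, Theorem 2.2(b) shows that the benchmark chosen in [16] is the right one.

With $K$ arms one can always take $c=K$ and $d=0$. For a balanced binary tree, (2) is then $K^{1/4}\sqrt T$ up to logarithms in $K$ and $T$, compared with $\sqrt{KT}$ for unstructured bandits [1].

We do not claim that the exponent in (2) is optimal for fixed $d>0$.

## 3 Main algorithm

In this section and the next, the taxonomy is binary. The *midrange* of a node is $m(v)=\frac12(\mu^+(v)+\mu^-(v))$. If $v$ has children $u_0,u_1$, their *drops* are $g_j=\mathtt W(v)-\mathtt W(u_j)$. A *balanced step* from $v$ moves to $u_0$ with probability $g_1/(g_0+g_1)$, and otherwise to $u_1$. If both drops are zero, it moves to $u_0$.

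**Lemma 3.1.** *If $u$ is reached by a balanced step from $v$, then $\mathbb E[m(u)]=m(v)$.*

*Proof.* If some drop is zero, the step moves to a child with zero drop, which has the same $\mu^+$ and $\mu^-$ as $v$. Otherwise neither child attains both $\mu^+(v)$ and $\mu^-(v)$, so each attains exactly one. Hence for some sign $s$,
$$m(u_0)=m(v)+s\,g_0/2,\qquad m(u_1)=m(v)-s\,g_1/2 .$$
The expected change is zero for either sign. ∎

The algorithm will place *arrows* from some nodes to one of their children. An arrow from $v$ to $u$ is *correct* if $\mu^+(u)=\mu^+(v)$.

To *probe* a node, walk down from it, following an arrow wherever there is one and taking a balanced step elsewhere. Play the arm reached. Return its payoff plus half the sum of the drops of the nodes entered by balanced steps. The result lies in $[0,3/2]$.

**Corollary 3.2.** *If all arrows are correct, a probe of $v$ has expectation $\mu^+(v)$.*

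*Proof.* Since $\mu^+=m+\mathtt W/2$, a balanced step from $v$ to a child $u$ with drop $g$ satisfies $\mathbb E[\mu^+(u)+g/2]=\mu^+(v)$. A correct arrow preserves $\mu^+$. Now use induction from the leaves. ∎

Probes alone would let us descend to a near-optimal arm, but probing a wide subtree is expensive. We therefore first run phased elimination [7] on subtrees, in the spirit of zooming [11]. Its purpose is to place arrows that keep later probes among the good arms without biasing them.

Put $\Lambda=\ln T$, $\eta=1/(12H)$, $w_i=2^{-i}$, and
$$B(w)=H\,(wT^2\Lambda)^{1/3}.$$
To *estimate $v$ to accuracy $r$* means to average $\lceil4\Lambda/r^2\rceil$ fresh probes of $v$. A *$w$-cell* is a maximal subtree of width at most $w$, which we identify with its root. `MidrangeZoom` performs the following steps, halting when $T$ rounds have elapsed.

**(S1) Eliminate.** Initially the root is the only *survivor*. In phase $i=1,2,\dots$, let $A_i$ be the set of $w_i$-cells contained in survivors, and let $P_i=|A_i|H^2\Lambda/w_i$.

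- If $P_i>B(w_i)$, set $w=w_{i-1}$ and go to (S2).
- Otherwise *execute* the phase: estimate every cell in $A_i$ to accuracy $\eta w_i$. The cells whose estimates are within $w_i$ of the largest become the new survivors. The others *retire*.

**(S2) Place arrows.** The retired cells and the final survivors partition $X$. Call them the *frontier*. If no phase was executed, place no arrows. Otherwise, for a frontier cell $u$ last estimated in phase $i$, let $\hat\mu(u)$ be that estimate and let $w(u)=w_i$. For $v$ on or above the frontier put
$$L(v)=\max_u\,[\hat\mu(u)-\eta w(u)],\qquad U(v)=\max_u\,[\hat\mu(u)+\eta w(u)],$$
where $u$ ranges over the frontier cells in $\mathcal T(v)$. If a node strictly above the frontier has children $u,u'$ with $L(u)>U(u')$, place an arrow from it to $u$.

**(S3) Descend.** Let $r=(w\Lambda/T)^{1/3}$ and start at the root. While the current node has width greater than $1/T$, follow its arrow if it has one. If it has none, estimate both children to accuracy $r$ and move to the one with the larger estimate. Afterwards, play any fixed arm below the current node.

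**Implementation details.** A probe takes time linear in the depth of the arm played, and (S2) is one upward pass from the frontier.

Approximate widths suffice for the rate $T^{2/3}$. Suppose the given widths are non-increasing along paths and accurate to within $\xi$. The resulting step probabilities satisfy $|p_0g_0-p_1g_1|\le2\xi$, so by the proof of Lemma 3.1 each step moves the expected midrange by at most $\xi$. On a tree of height $h$, probes then have bias $O(h\xi)$. Running (S3) alone with $w=1$ gives (1) with $h$ in place of $H$, plus $O(h^2\xi T)$.

## 4 Analysis: proof of Theorem 2.1

**Definition 4.1.** An execution is *clean* if every completed estimate of a node $v$ is within its stated accuracy of $\mu^+(v)$.

Write $C(w)=cH^2\Lambda\,w^{-d-1}$.

**Lemma 4.2.** *Suppose the estimates in (S1) are accurate. Then:*

- *(a) every arm in a cell of $A_i$ has $\Delta\le6w_i$;*
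- *(b) a cell $u$ that retires in phase $i$ has $\mu^*-\mu^+(u)\ge w_i/2$;*
- *(c) $P_i\le C(w_i)$.*

*Proof.* Since $2\eta<1$, a cell containing an optimal arm never retires. So the largest estimate in phase $i$ is within $\eta w_i$ of $\mu^*$. It follows that $\mu^*-\mu^+(u)$ is at least $(1-2\eta)w_i$ for retiring cells, which gives (b), and at most $(1+2\eta)w_i$ for survivors. Adding the width, all surviving arms have $\Delta\le3w_i=6w_{i+1}$. This gives (a), the case $i=1$ being trivial.

A subtree of width at most $w_i$ meets only one $w_i$-cell. So (a) implies $|A_i|\le N(w_i)$, which gives (c). ∎

The next lemma is the main step. It shows that the arrows confine the rest of the execution to good arms.

**Lemma 4.3.** *Suppose the estimates in (S1) are accurate. Then all arrows are correct, and every root-leaf path that follows the arrows it meets ends at an arm with $\Delta\le9w$.*

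*Proof.* If no phase was executed then $w=1$ and there is nothing to prove. Otherwise $L(v)\le\mu^+(v)\le U(v)$ on and above the frontier, so the arrows are correct.

Let $\psi(v)=w+\mu^*-\mu^+(v)$. Every frontier cell has $w(u)\le2\psi(u)$: for survivors $w(u)=w$, and for retired cells this is Lemma 4.2(b). Hence for $v$ on or above the frontier,
$$L(v)\ge\mu^+(v)-4\eta\,\psi(v),\qquad U(v)\le\mu^+(v)+4\eta\,\psi(v). \tag{3}$$
For the first bound, use the frontier cell containing a best arm of $\mathcal T(v)$. For the second, note that $\mu^+(u)+4\eta\psi(u)$ is increasing in $\mu^+(u)$.

Let $v$ be strictly above the frontier, with children $u,u'$ such that $\mu^+(u)=\mu^+(v)$. Moving to $u$ leaves $\psi$ unchanged. A move to $u'$ that respects the arrows requires $L(u)\le U(u')$. By (3), this gives $\psi(u')-\psi(v)\le4\eta(\psi(u')+\psi(v))$, so
$$\psi(u')\le\tfrac{1+4\eta}{1-4\eta}\,\psi(v)\le(1+1/H)\,\psi(v).$$

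The last executed phase had $H^2\Lambda/w\le B(w)$, which implies $w\ge T^{-1/2}$. Nodes strictly above the frontier have width greater than $w$, so a path contains at most $H$ of them. As $\psi=w$ at the root, the path reaches a frontier cell $u$ with $\psi(u)\le ew$. Every arm in this cell has $\Delta\le\psi(u)+w(u)\le3ew<9w$. ∎

**Proof of Theorem 2.1.** As long as all earlier estimates are accurate, all arrows are correct and the probes are unbiased. By Hoeffding's inequality the next estimate then fails with probability at most $2e^{-32\Lambda/9}\le2T^{-3}$. There are at most $T$ estimates, so executions that are not clean contribute $O(1)$ to the regret.

Consider a clean execution. By Lemma 4.2(a), an executed phase $i$ incurs regret $O(P_i)$. By the stopping rule and Lemma 4.2(c), $P_i\le\min\{B(w_i),C(w_i)\}$.

Every arm probed in (S3) is reached from the root by a path that follows the arrows. By Lemma 4.3 these probes cost at most $2H\lceil4\Lambda/r^2\rceil\cdot9w=O(B(w))$. Each comparison lowers $\mu^+$ by at most $2r$. So the final arm has $\Delta\le2Hr+1/T$, and playing it also costs $O(B(w))$. If (S1) stopped at phase $i$, then $w=2w_i$ and $B(w_i)<P_i\le C(w_i)$. Thus (S3) costs $O(\min\{B(w_i),C(w_i)\})$ as well.

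Altogether,
$$R(T)\le O(1)+O\Big(\sum_{i\ge1}\min\{B(w_i),C(w_i)\}\Big).$$
As $i$ increases by one, $B(w_i)$ shrinks by a factor $2^{1/3}$ and $C(w_i)$ grows by a factor at least $2$. The sum is therefore $O(B(1))$, which is (1). It is also $O(B(w^*))$, where $w^*=(c^3H^3\Lambda^2/T^2)^{1/(3d+4)}$ solves $B=C$. This is (2). ∎

## 5 Three children: proof of Theorem 2.2

We first build a ternary subtree whose payoff range can be shifted without changing any width, and almost undetectably. Its random marks resemble the hard distribution for recursive majority [9].

Take a complete ternary tree of height $k$. Each internal node independently *marks* a uniformly random child. Put $\xi_u=1$ if $u$ is marked and $\xi_u=-1$ otherwise. The root has *label* $+1$ or $-1$, and a child $u$ of $v$ has label
$$y_u=\begin{cases}y_v+\xi_u&\text{if }y_v\ge0,\\ y_v-\xi_u&\text{if }y_v<0.\end{cases}$$
Both $y_v+1$ and $y_v-1$ occur among the children. So the extreme leaf labels below a node $v$ of height $j$ are exactly $y_v\pm j$.

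Since $|y_u|=\big||y_v|+\xi_u\big|$, the absolute labels do not depend on the sign at the root. Call a leaf *sensitive* if no node on its root path, itself included, has label $0$. Changing the sign at the root changes the labels of sensitive leaves only.

**Lemma 5.1.** *Let $\lambda=2\sqrt2/3<1$, and fix the root label. If a randomized procedure adaptively reads $N$ leaf labels in expectation, then it reads a sensitive leaf with probability at most $\sqrt2\,\lambda^kN$.*

*Proof.* Let $\beta=\sqrt2$, so that $\lambda=\frac13\beta+\frac23\beta^{-1}$ and $\lambda/\beta=\frac23$. Let $S(v,x)$ be the sum of $\xi$ along the path from $v$ to a leaf $x$, excluding $v$. Define
$$\phi_v=\max\{\beta^{\,S(v,x)-|y_x|}:\ x\text{ is a read leaf in the subtree of }v\},$$
with $\phi_v=0$ if there is no such leaf. Since $|y_x|\ge|y_v|+S(v,x)$, we have $\phi_v\le\beta^{-|y_v|}$. Also $\phi_v=\max_u\beta^{\xi_u}\phi_u$, where $u$ ranges over the children of $v$.

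Fix an internal node $v$, and put $\Sigma=\sum_u\phi_u$. We claim that
$$\mathbb E\,\phi_v\le\lambda\,\mathbb E\,\Sigma. \tag{4}$$
Condition on all randomness except the mark at $v$, and put $a=\beta^{-|y_v|}$. The maps $z\mapsto|z\pm1|$ preserve order among nonnegative integers of equal parity. Hence the absolute labels in the subtree of a child $u$ are largest when $u$ is marked.

Call a leaf $x$ in the subtree of $u$ *critical* if, with $u$ marked, the path from $u$ to $x$ has no label $0$. If $x$ is not critical, some node on that path has label $0$ under all three marks, so $y_x$ does not depend on the mark. Thus the sequence of leaves read, up to and including the first critical one, does not depend on the mark.

If no critical leaf is read, the values $\phi_u$ do not depend on the mark. Then $\mathbb E\phi_v\le\sum_u\mathbb E[\beta^{\xi_u}]\,\phi_u=\lambda\Sigma$.

Otherwise, let the first critical leaf $x$ belong to the subtree of $u$. With $u$ marked, $|y_x|=|y_v|+1+S(u,x)$. So $\phi_u\ge a/\beta$ under every mark. We bound $\phi_v-\lambda\Sigma$ in three cases.

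- If $u$ is marked, it is at most $a-\frac23a=\frac a3$.
- If another child $u'$ is marked and $\phi_v=\beta\phi_{u'}$, it is at most $\phi_v-\frac23\phi_v-\frac23a\le-\frac a3$.
- In the remaining case $\phi_v\le\Sigma/\beta$, so it is at most $(\beta^{-1}-\lambda)\,a/\beta=-\frac a6$.

The first case has probability $\frac13$, so the expectation is at most $\frac13\cdot\frac a3-\frac23\cdot\frac a6=0$. This proves (4).

Iterating (4) gives $\mathbb E\phi_{\rm root}\le\lambda^kN$. Reading a sensitive leaf forces $\phi_{\rm root}=1/\beta$, so Markov's inequality completes the proof. ∎

**The instances.** Let $\rho=2^{-1/d}$ and $\omega_i=\rho^i/4$. Let $k=\Theta(\log T)$ be the least integer with $\sqrt2\lambda^kT\le\frac18$. Let $n$ be the least integer for which $\epsilon=\omega_n/(16k)$ satisfies $\epsilon^2T\le2^n/32$. For large $T$ we have $1\le n=O(\log T)$ and $k\ge1/(1-\rho)$. Minimality of $n$ gives
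$$\epsilon T=\Omega_d\big(T^{(d+1)/(d+2)}\,k^{-d/(d+2)}\big). \tag{5}$$

All payoffs are Bernoulli. Start with a complete binary tree of height $n$, the *skeleton*. Its leaves have mean $\frac12$, except for a uniformly random leaf $x^*$ with mean $\frac12+\epsilon$. Give each skeleton node $v$ of depth $i<n$ a third child, its *ballast*.

For part (b), the ballast is an independent copy of the labelled ternary tree. Its root label is $+1$ if $x^*$ lies below $v$, and $-1$ otherwise. Its leaves have means
$$\mu(x)=\tfrac12-\omega_i+\tfrac\epsilon2\,(y_x+k+1).$$
The ballast has width $k\epsilon$ and smallest mean $\mu^+(v)-\omega_i$. No deeper ballast has a smaller mean, because $\epsilon\le\omega_i-\omega_{i+1}$. So $\mathtt W(v)=\omega_i$, and *no width depends on $x^*$ or on the marks*.

For part (a), the ballast is a single arm with mean $\frac12-\omega_i$. We make the tree binary by inserting a new node between $v$ and its two skeleton children.

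In both parts, a skeleton node of depth $i$ has width at most $\omega_i+\epsilon\le2\omega_i$, and the arms of its ballast have $\Delta\ge\frac{15}{16}\omega_i\ge15k\epsilon$.

**Zooming dimension.** Given $w$, let $j$ be the least depth with $2\omega_j\le w$, or $j=n$ if there is none. A ballast containing an arm with $\Delta\le8w$ has width at most $w$. So all such arms are covered by the $2^j$ skeleton nodes of depth $j$ and fewer than $2^j$ ballasts, each of width at most $w$. If $j\ge1$ then $2\omega_{j-1}>w$, whence $2^{j-1}\le w^{-d}$. Therefore $N(w)\le4w^{-d}$.

**Quality.** Let $v$ be a skeleton ancestor of $x^*$ of depth $i<n$. Take its ballast, and the skeleton node of depth $\min(n,i+\lceil2d\rceil)$ on the path to $x^*$. The latter has width at most $\omega_i/4+\epsilon$. So the two means differ by at least $\frac{11}{16}\omega_i-\epsilon\ge\mathtt W(v)/2$. Each of the two nodes is reached with probability at least $4^{-\lceil2d\rceil}$.

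An inserted node above $x^*$ either has two leaves as children, which serve as its pair, or has the same width as its child above $x^*$, whose pair it can use. So the quality is at least $\frac12\cdot4^{-\lceil2d\rceil}$.

**Regret.** Define the *decoy* instance by setting all ballast root labels to $-1$, while giving the algorithm the same input as before. In part (a) the decoy is the true instance.

On the decoy we use the standard argument of [1]. Let $N_x$ be the number of plays of a skeleton leaf $x$. Let $\mathbb E_x$ refer to the decoy with $x^*=x$, and $\mathbb E_0$ to the decoy in which all skeleton leaves have mean $\frac12$. The KL divergence of the latter run from the former is at most $4\epsilon^2\,\mathbb E_0N_x$. By Pinsker's inequality,
$$\mathbb E_xN_x\le\mathbb E_0N_x+T\sqrt{2\epsilon^2\,\mathbb E_0N_x}.$$
Averaging over $x$, the expected number of plays of $x^*$ is at most $T2^{-n}+T\sqrt{2\epsilon^2T2^{-n}}\le\frac34T$.

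Couple the true and decoy runs so that they agree until a sensitive leaf of some ballast is played. Apply Lemma 5.1 to each ballast in the decoy run, treating the rest of the instance as part of the procedure. Summing over ballasts, the runs differ with probability at most $\sqrt2\lambda^kT\le\frac18$.

So the true run plays $x^*$ at most $\frac78T$ times in expectation. All other arms have $\Delta\ge\epsilon$, so the average regret is at least $\epsilon T/8$. Now apply (5). ∎

## 6 Two children: proof of Theorem 2.3

By Lemma 3.1, a binary subtree cannot conceal a shift of size $\epsilon$ from much more than $\epsilon^{-2}$ plays. We construct one in which detecting the shift requires nearly that many *distinct* arms. Notation in this section is independent of Sections 3–5.

Put $Q=\lceil T^{2/3}\rceil$ and
$$\kappa=\lceil5\ln Q\rceil,\quad\sigma=\kappa^2\sqrt Q,\quad b=\lceil\log_2(2\kappa\sigma)\rceil,\quad n=8\kappa^2,\quad D=(72\,n^2b\,\kappa^2)^2 .$$

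We use a complete binary tree in which each level of internal nodes has an integer *step*. A *window* is $b$ consecutive levels with steps $1,2,\dots,2^{b-1}$. A *block* is $n$ consecutive windows. The tree $\mathcal G$ consists of $\kappa D$ blocks. Nodes in the first level of a window or block are its *tops*.

Each internal node $v$ has an independent fair *bit* that selects one child. The selected child gets label $y_v$ plus the step of $v$, and the other gets label $y_v$. The range of labels in a subtree therefore does not depend on the bits.

The height of $\mathcal G$ is $h=O(\kappa^{18})$. The steps along a root-leaf path sum to $M=O(\kappa^{20}\sqrt Q)$. We take $T$ large, so that in particular $h,M<Q$.

**Lemma 6.1.** *Consider a procedure that adaptively reads at most $Q$ leaf labels of $\mathcal G$. Its outputs under root labels $0$ and $1$ have total variation distance $O(1/\kappa)$.*

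We may assume that the procedure is deterministic and reads at least one leaf. The plan is to disclose extra information after the run, chosen so that the likelihood of the root label becomes a wide Gaussian.

**Reports.** Let $q_v$ be the number of read leaves in the subtree of $v$. Call $v$ *touched* if $q_v\ge1$. For touched $v$, put $\sigma_v=\sigma/\sqrt{q_v}\ge\kappa^2$, and let $\gamma_v\le 2^b$ be the power of two in $[\kappa\sigma_v,2\kappa\sigma_v)$.

The *side nodes* of a downward path are the siblings of its nodes other than the first. Suppose a path crosses a window from a touched top $v$. Its bits in that window are *low* if their step is less than $\gamma_v$, and *high* otherwise. The low bits add an amount $\zeta\in\{0,\dots,\gamma_v-1\}$ to the label along the path, and each value of $\zeta$ arises from exactly one setting. Define
$$G_v(\zeta)=\exp\big(-(\zeta-\gamma_v/2)^2/(2\sigma_v^2)\big).$$

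After the run, an observer who knows all labels and bits works upward from the leaves. It declares each node *free* or *pinned* and makes some disclosures, by the rules below. The *report* of $v$ consists of the read leaves in its subtree, their labels, and all declarations and disclosures in the subtree.

The *likelihood* $\mathcal L_v(y)$ is the probability of obtaining the same report if we keep the set of read leaves, set $y_v=y$, and redraw the bits and the observer's coins in the subtree.

- **(R1)** An untouched node is free, discloses nothing, and has $\mathcal L_v\equiv1$. A read leaf is pinned.
- **(R2)** A touched node with two free children is free, and discloses its bit.
- **(R3)** A node with a pinned child is pinned, unless it is released by (R4). A pinned window top discloses its label.
- **(R4)** Suppose a window top $v$ has exactly one pinned descendant $u$ at distance $b$. Then $v$ discloses the high bits of the path to $u$. Given these bits and $y_u$, the labels of $v$ and of the side nodes $s$ are functions of $\zeta$. Let $F(\zeta)=\prod_s\mathcal L_s(y_s)$. Using a fresh coin, $v$ is *released*, that is, declared free, with probability $G_v(\zeta)\,(\min F)/F(\zeta)$, evaluated at the true $\zeta$.

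Rule (R4) is a form of the splitting technique for Markov chains [14].

**Claim 6.2.** *If $v$ is touched and free, then $\mathcal L_v$ is supported on an integer interval $I_v$, on which $\ln\mathcal L_v(y)$ is a quadratic with leading coefficient $-1/(2\sigma_v^2)$.*

*Proof.* For a released node, $y$ and the report determine $\zeta$ as a constant minus $y$. For $\zeta$ in its range, the likelihood is
$$2^{-b}\,\mathcal L_u(y_u)\,F(\zeta)\cdot G_v(\zeta)\,\frac{\min F}{F(\zeta)},$$
a constant multiple of $G_v(\zeta)$. Under (R2), $\mathcal L_v$ is half the product of translates of the children's likelihoods, and $\sigma_v^{-2}=q_v/\sigma^2$ is additive over the children. ∎

The next claim deals with adaptivity. The *local data* at $v$ are $y_v$ together with the read set, bits and coins in its subtree. A *view* is a discrete function of the local data that determines the read leaves in the subtree and their labels.

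Given the value of a view at a touched node, keep the read set fixed, give $y_v$ the counting measure on $\mathbb Z$, give the bits and coins their usual law, and condition on that value. At most $M+1$ values of $y_v$ are consistent with a read label, so the result is a probability measure. We call it the *flat posterior*.

**Claim 6.3.** *Let $E$ be an event determined by the local data at $v$, with flat posterior probability at most $\delta$ for every value of some view. Then*
$$\Pr[E\text{ and }v\text{ is touched}]\le(2M+1)\,\delta\,\Pr[v\text{ is touched}].$$

*Proof.* Fix the bits outside the subtree. This fixes $y_v=y^0$ and determines whether $v$ is touched. Suppose it is. For $y\in J=\{y^0-M,\dots,y^0+M\}$, let $\Pr_y$ describe the run in which $y_v$ is replaced by $y$ and all labels outside the subtree are unchanged.

Consider a value $V$ of the view that is possible under $\Pr_{y^0}$. Every $y$ consistent with $V$ lies in $J$. Since the procedure is deterministic, it reads exactly the leaves listed in $V$ whenever they carry the listed labels. So the flat posterior given $V$ is the measure $\sum_{y\in J}\Pr_y$ conditioned on $V$. Hence
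$$\textstyle\Pr_{y^0}[E,V]\le\sum_{y\in J}\Pr_y[E,V]\le\delta\sum_{y\in J}\Pr_y[V].$$
Summing over $V$ gives at most $\delta|J|$. ∎

At most $Q(h+1)$ nodes are touched. So if $\delta=O(Q^{-4})$ at every node, the probability that $E$ occurs at some touched node is $O(1/Q)$.

Call the run *regular* if $\mathcal L_v(y_v)\ge e^{-\kappa}\max\mathcal L_v$ at every touched node. With the report as the view, this inequality fails with flat posterior probability at most $(M+1)e^{-\kappa}\le Q^{-4}$. So the run is regular with probability $1-O(1/Q)$.

**Claim 6.4.** *In a regular run, for every touched free node $v$ and every integer $t$ with $|t|\le\sigma_v$,*
$$|\ln\mathcal L_v(y_v+t)-\ln\mathcal L_v(y_v)|\le3\kappa|t|/\sigma_v .$$

*Proof.* We first check that $y_v+t\in I_v$. For a released node, regularity gives $|\zeta-\gamma_v/2|\le\sqrt{2\kappa}\,\sigma_v$, while $\gamma_v/2\ge\kappa\sigma_v/2>(\sqrt{2\kappa}+1)\sigma_v$. Under (R2) the property is inherited, because $\sigma_v\le\sigma_u$ for each touched child $u$.

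By Claim 6.2, the difference of logarithms equals $\theta t-t^2/(2\sigma_v^2)$ for some $\theta$. By regularity it is at most $\kappa$. Taking $t=\pm\lfloor\sigma_v\rfloor$ gives $|\theta|\le(2\kappa+1)/\sigma_v$, and the claim follows. ∎

**Claim 6.5.** *With probability $1-O(1/Q)$, the run is regular and the root is free.*

*Proof.* Call a touched block top $v$ *thin* if some descendant $u$ at distance $nb$ has $q_u\ge(1-1/D)q_v$. This $u$ is unique. Call a thin $v$ *calm* if the path from $v$ to $u$ has the following two properties.

1. The node $u$ is pinned and all side nodes are free.
2. As the low bits of the path vary, with $y_u$ and the high bits fixed, the product of $\mathcal L_s(y_s)$ over any set of side nodes varies by a factor at most $2$.

*In a regular run, property 1 implies property 2.* Each of the $n$ window tops $v'$ above $u$ on the path has $q_{v'}\ge q_v/2$, so $\gamma_{v'}\le3\kappa\sigma_v$. Changing the low bits moves a side label by at most twice the sum of the low steps, hence by at most $6n\kappa\sigma_v$. A touched side node has $\sigma_s\ge\sqrt D\,\sigma_v$. By Claim 6.4, the logarithms of the $nb$ side likelihoods move from their true values by at most
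$$nb\cdot\frac{18\,n\kappa^2}{\sqrt D}=\frac14$$
in total. Since $e^{1/2}<2$, property 2 holds.

*A calm node is unlikely to be pinned.* Take the view consisting of the read leaves below $v$ and their labels, together with (if $v$ is thin) the high bits of the path and the reports of $u$ and of the side nodes. This view determines whether $v$ is calm.

If $v$ is calm, the view determines $y_u$, so each setting of the low bits corresponds to exactly one value of $y_v$. The flat posterior of the low bits is then proportional to the product of all side likelihoods. By property 2 it is at most twice the uniform law. The coins at the $n$ window tops remain independent.

If one of these tops is released, then $v$ is free by (R2). Until that happens, (R4) applies to each top $v'$ in turn, going upward, and releases it with probability at least $G_{v'}(\zeta)/2$. For uniform $\zeta$,
$$\mathbb E\,G_{v'}(\zeta)\ge e^{-1/2}\sigma_{v'}/\gamma_{v'}\ge1/(4\kappa).$$
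So $v$ is pinned with flat posterior probability at most $2(1-\frac1{8\kappa})^n\le2e^{-\kappa}$. By Claim 6.3, with probability $1-O(1/Q)$ no calm node is pinned.

*Pinned nodes need many reads.* Assume that the run is regular and no calm node is pinned. We show by induction that a pinned node $v$ exactly $j$ blocks above the leaves has $q_v\ge a_j$, where $a_j=(1-1/D)^{-j}$. This is clear for $j=0$.

For $j\ge1$, suppose $q_v<a_j$. Every pinned internal node has a pinned child, so $v$ has a pinned descendant $u$ one block down. Then $q_u\ge a_{j-1}>(1-1/D)q_v$, so $v$ is thin. A pinned side node would yield a second pinned node at the level of $u$, giving $q_v\ge2a_{j-1}\ge a_j$. So all side nodes are free and $v$ is calm, a contradiction.

Finally, $a_{\kappa D}\ge e^\kappa>Q$, so the root is free. ∎

*Proof of Lemma 6.1.* The root's report determines the output, and under root label $y$ it has probability $\mathcal L_{\rm root}(y)$. Under root label $0$, Claims 6.4 and 6.5 give $\mathcal L_{\rm root}(1)\ge e^{-3/\kappa}\mathcal L_{\rm root}(0)$ with probability $1-O(1/Q)$. So the total variation distance is at most $3/\kappa+O(1/Q)$. ∎

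**Proof of Theorem 2.3.** Join two independent copies of $\mathcal G$ under a new root, and give them root labels $0$ and $1$ in random order. Put $\epsilon=1/(2M+2)$. Below each leaf with label $y$, attach a *pair* of arms with deterministic payoffs $\epsilon y$ and $\epsilon y+\frac12$, in independent random order. No width depends on the random choices.

Suppose an algorithm has average regret at most $\min(Q/64,\epsilon T/32)$. The first play in each pair has conditional expected regret at least $\frac14$. So the algorithm enters more than $Q$ pairs with probability at most $\frac1{16}$. Every play in the copy with root label $0$ has $\Delta\ge\epsilon$. So that copy receives at least half the plays with probability at most $\frac1{16}$.

Simulate the algorithm, reading a label whenever it enters a new pair and aborting if more than $Q$ reads are needed. Output the copy that was played more often. This identifies the order of the root labels with probability at least $\frac78$.

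On the other hand, apply Lemma 6.1 twice, passing from root labels $(1,0)$ to $(0,0)$ to $(0,1)$. It shows that the success probability is at most $\frac12+O(1/\kappa)$, a contradiction. Hence the regret exceeds $\min(Q/64,\epsilon T/32)=\Omega(T^{2/3}/\log^{20}T)$. ∎

## 7 Conclusions

The implicit metric of a binary taxonomy carries more information than the Lipschitz condition it implies. It makes the maximum of every subtree directly estimable, and at polylogarithmic height it caps the regret exponent at $2/3$. A third child removes this advantage in the worst case.

Two questions remain open. The first is the optimal exponent for binary taxonomies of fixed zooming dimension $d>0$. The trees of Section 6 have quasi-polynomially many arms and do not settle it. The second is the optimal regret on very unbalanced binary taxonomies, where the factor $H$ makes Theorem 2.1 weak.
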